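# The Iterated Prisoner's Dilemma: Nearly Zero Determinant Strategies and Their Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akin showed that when zero determinant strategies of positive slope and distinct values compete under the replicator dynamics, the one of highest value takes over. We show that this fails under arbitrarily small changes in the normalized Press-Dyson vectors. Payoffs are long term averages, and the Prisoner's Dilemma is arbitrary. First, any number of memory-one plans, all this close to any given plan, can coexist at an equilibrium which attracts the whole interior of the simplex. Second, the replicator equation of every matrix game is reproduced, with arbitrarily small $C^k$ error, on an attracting invariant manifold of a finite list of memory-one plans, each nearly or exactly zero determinant. For almost every game with $N$ strategies, an accurate reproduction needs at least $(N^2-N-1)/5$ memory-one strategies. Our plans change their play very seldom, and those which reproduce the game form a small minority of the population.

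## 1. The Iterated Prisoner's Dilemma with Memory One

Two players, X and Y, repeatedly choose between cooperation $c$ and defection $d$. With the outcomes ordered as $cc,cd,dc,dd$, their payoff vectors are
$$\mathbf S_X=(R,S,T,P),\qquad \mathbf S_Y=(R,T,S,P),$$
where $T>R>P>S$ and $2R>T+S$. These four numbers are arbitrary and fixed.

A *plan* $\mathbf p=(p_1,p_2,p_3,p_4)$ lists the probabilities of playing $c$ after the four outcomes, as seen by the player who uses it. Thus all plans have memory one. A *strategy* is a plan together with an initial play. Two strategies determine a long term average distribution $\mathbf v$ of outcomes, and payoffs $s_X=\langle\mathbf v\cdot\mathbf S_X\rangle$, $s_Y=\langle\mathbf v\cdot\mathbf S_Y\rangle$. When all entries of both plans lie in $(0,1)$, $\mathbf v$ is the unique stationary distribution and the initial plays are irrelevant.

We describe a plan by its *rate vector* $\mathbf a=(1-p_1,1-p_2,p_3,p_4)$, which lists the probabilities of changing one's play. The plan $Repeat$ has $\mathbf a=0$. The *Press-Dyson vector* is $\tilde{\mathbf p}=(-a_1,-a_2,a_3,a_4)$. It is orthogonal to $\mathbf v$ by [1, Theorem 1.3], whose proof Akin credits to Hilbe, Nowak and Sigmund [10]. That is,
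$$a_1v_1+a_2v_2=a_3v_3+a_4v_4. \tag{1.1}$$

The plan is a *Zero Determinant Strategy* (ZDS) of Press and Dyson [18] when $\tilde{\mathbf p}$ lies in the span of $\mathbf S_X,\mathbf S_Y,\mathbf 1$. For $P<Z<R$ and $\lambda\ge0$, small positive multiples of
$$\zeta(Z,\lambda)=(R-Z,\ T-Z+\lambda,\ Z-S+\lambda,\ Z-P)$$
are rate vectors of ZDS's. For them (1.1) says
$$s_Y-Z=\kappa\,(s_X-Z),\qquad \kappa=\lambda/(T-S+\lambda). \tag{1.2}$$
We call $Z$ the *value* and $\kappa$ the *slope*. Positive slope is the case $\bar\alpha>0$ of [1]. When $\lambda=0$ the plan is an *equalizer*.

For a finite list of strategies, let $A_{ij}$ be the payoff to $i$ against $j$. The frequencies $\pi$ move in the simplex according to the *replicator equation*
$$\frac{d\pi_i}{dt}=\pi_i\big((A\pi)_i-\pi\cdot A\pi\big). \tag{1.3}$$
An *attractor* is a compact, invariant, asymptotically stable set.

Akin [1, Theorem 4.11] proved that among ZDS's of positive slope, one whose value exceeds all the others goes to fixation from any positive frequency. In [2] he obtained a similar theorem for Smale's plans. For ZDS's of arbitrary slope he asked [1, Question 4.13] how many can coexist, whether they can do so stably or permanently, and whether an attractor can be free of equilibria.

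We ask how far the zero determinant hypothesis can be relaxed. The *shape* of a plan other than $Repeat$ is $\mathbf a/(a_1+a_2+a_3+a_4)$. Mixing with $Repeat$ leaves the shape alone and only slows the plan down. Whether a plan is a ZDS depends only on its shape, as does Akin's condition for it to be good. So we measure closeness of plans by their shapes.

**Theorem 1.1.** *Let $\mathbf p^*$ be any plan other than $Repeat$, let $N\ge2$ and $\epsilon>0$, and let $\pi^*$ be an interior point of the simplex $\Delta_N$ of distributions on $N$ strategies. There are $N$ plans, with entries in $(0,1)$ and shapes within $\epsilon$ of that of $\mathbf p^*$, for which (1.3) has a stable equilibrium within $\epsilon$ of $\pi^*$ that attracts the whole interior. In particular, the system is permanent.*

Our main result is that the dynamics near an equalizer is as rich as that of arbitrary games.

**Definition 1.2.** Let $G$ be a real $N\times N$ matrix. A list of strategies, $N$ of which are *designated*, *simulates $G$ within $\epsilon$ in $C^k$* if (1.3) has an attractor $W$ with the following properties.

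- $W$ is a $C^k$ manifold with corners. On it the total frequency of the designated strategies is positive, and so is the frequency of every other strategy.
- The relative frequencies $\xi$ of the designated strategies map $W$ diffeomorphically onto $\Delta_N$.
- This map carries the vector field on $W$ to a constant positive multiple of a field which is $\epsilon$-close in $C^k$ to the replicator field $\xi_a((G\xi)_a-\xi\cdot G\xi)$.

**Theorem 1.3.** *Let $P<Z<R$, $N\ge2$, $k\ge1$ and $\epsilon>0$. Every real $N\times N$ matrix $G$ is simulated within $\epsilon$ in $C^k$ by a finite list of plans with entries in $(0,1)$. The list consists of the designated plans, one "resident" and some "catalysts", and satisfies the following.*

*(i) The designated plans and the resident are ZDS's of positive slope, with distinct values within $\epsilon$ of $Z$.*

*(ii) Every plan but the resident has shape within $\epsilon$ of that of the equalizer with value $Z$.*

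*(iii) On $W$ the resident has frequency above $1-\epsilon$.*

*The simulation persists under all sufficiently small changes of the plans.*

Without the catalysts, Akin's theorem applies and a single plan takes over. With them, the same ZDS's play the prescribed game.

**Corollary 1.4.** *Every hyperbolic attractor in the interior of the simplex for any replicator equation occurs, up to orbit equivalence, as an interior attractor for a list as in Theorem 1.3. In particular, such lists can have stable limit cycles.*

**Proof:** Hyperbolic attractors persist under $C^1$ small perturbations [14], and an attractor of the flow on the attractor $W$ is an attractor of the whole flow. Hyperbolic attracting cycles arise by Hopf bifurcation in games with four strategies [11]. $\Box$

Many auxiliary strategies are unavoidable.

**Theorem 1.5.** *For almost every $N\times N$ matrix $G$ there is $\epsilon>0$ such that any list of memory-one strategies which simulates $G$ within $\epsilon$ in $C^1$ has at least $(N^2-N-1)/5$ members.*

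**Remark:** Once the shapes may move arbitrarily little, Akin's questions thus have the most permissive possible answers. We claim nothing new about lists consisting only of exact ZDS's. Our plans are very slow, so the use of long term averages matters, and we give no upper bound for the number of catalysts.

Complicated dynamics among memory-one strategies were observed in particular examples by Nowak and Sigmund [16], [17], in the second case with mutation. Universality is known when there is more freedom. Dal Bó and Pujals [6, Remark 14] note that admissible payoff matrices can be realized in the repeated game when memory is unrestricted. Andrade, Frongillo and Piliouras [3] approximate arbitrary flows, over bounded times, by replicator equations whose matrices may be chosen freely. Here the matrix cannot be chosen: $n$ plans supply $4n$ parameters for $n^2$ payoffs. The freedom we use instead is the *order* of the speeds of the plans.

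Several tools are borrowed. Realizing prescribed dynamics on a slow manifold of a population model is the method of Kozlov and Vakulenko [15]. We also use the stabilization argument of Fisher and Fuller [9], the Lie bracket method of control theory [13], and Hofbauer's passage to Lotka-Volterra equations [11].

## 2. Slow Plans and Coexistence

Let $\mathbf a,\mathbf b$ be positive vectors. Put
$$f_c=\frac{b_3}{b_1+b_3},\qquad f_d=\frac{b_4}{b_2+b_4},$$
$$\rho_+=a_3f_d+a_4(1-f_d),\qquad \rho_-=a_1f_c+a_2(1-f_c),$$
$$\mathbf v(\mathbf a,\mathbf b)=\frac{\big(\rho_+f_c,\ \rho_+(1-f_c),\ \rho_-f_d,\ \rho_-(1-f_d)\big)}{\rho_++\rho_-}. \tag{2.1}$$

**Lemma 2.1.** *Let X and Y use the rate vectors $\gamma\mathbf a$ and $\gamma'\mathbf b$. If $\gamma'\to0$ and $\gamma/\gamma'\to0$, the stationary distribution tends to $\mathbf v(\mathbf a,\mathbf b)$. If both use $\gamma\mathbf a$ and $\gamma\to0$, it tends to $\mathbf v(\mathbf a,\mathbf a)$, whose second and third entries are equal.*

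**Proof:** Divide the stationarity equations at $cc$ and $dd$ by $\gamma'$. Any limit point satisfies $b_1v_1=b_3v_2$ and $b_2v_3=b_4v_4$. It also satisfies (1.1), and these equations force (2.1). In the second case $v_2=v_3$ by symmetry, and the same two stationarity equations give $a_1v_1=a_3v_2$ and $a_2v_3=a_4v_4$ in the limit. $\Box$

We call the slower player the *leader* and the faster one the *follower*. Their limiting payoffs are
$$\Phi(\mathbf a,\mathbf b)=\langle\mathbf v(\mathbf a,\mathbf b)\cdot\mathbf S_X\rangle,\qquad \Psi(\mathbf a,\mathbf b)=\langle\mathbf v(\mathbf a,\mathbf b)\cdot\mathbf S_Y\rangle.$$
Given positive vectors $\mathbf a^1,\dots,\mathbf a^n$, use the rate vectors $\gamma^{n+1-i}\mathbf a^i$. As $\gamma\to0$ the payoff matrix tends to the *limit matrix*, whose $(i,j)$ entry is
$$\Phi(\mathbf a^i,\mathbf a^j)\ \text{ if } i\le j,\qquad \Psi(\mathbf a^j,\mathbf a^i)\ \text{ if } i\ge j. \tag{2.2}$$

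**Proof of Theorem 1.1:** Move the shape $\mathbf a^*$ of $\mathbf p^*$ slightly so that it is positive, is not the shape of a ZDS, and, as a follower, satisfies
$$Rf_c+S(1-f_c)\ne Tf_d+P(1-f_d). \tag{2.3}$$
Put $\mathbf a(x,y)=(a_1^*,\,a_2^*e^x,\,a_3^*e^y,\,a_4^*e^y)$, and let $\mathbf a=\mathbf a(x,y)$, $\mathbf b=\mathbf a(x',y')$.

Suppose X has the shape of $\mathbf a$ and Y that of $\mathbf b$. Let $\mathbf v$ and $\mathbf v'$ be the limiting distributions when X leads and when X follows. Both are orthogonal to $(-a_1,-a_2,a_3,a_4)$ and $(-b_1,b_3,-b_2,b_4)$, by (1.1) for the two players. These two vectors and $\mathbf 1$ are independent. Hence $\mathbf v'-\mathbf v=t\,\mathbf n$, where $\mathbf n$ is a smoothly varying nonzero vector orthogonal to all three, and $t$ is smooth and vanishes at the origin.

Let $J(\mathbf v)=\ln(v_1v_4/v_2v_3)$. By (2.1), $J(\mathbf v)=\ln(b_2b_3/b_1b_4)$, and so $J(\mathbf v')-J(\mathbf v)=x-x'$. Differentiating at the origin gives $dJ(\mathbf n)\,dt=dx-dx'$. Therefore
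$$\Psi(\mathbf b,\mathbf a)-\Phi(\mathbf a,\mathbf b)=c_0(x-x')+\text{second order terms},$$
where $c_0=\langle\mathbf n\cdot\mathbf S_X\rangle/dJ(\mathbf n)$.

At the origin, subtracting the two orthogonality relations gives $n_2=n_3$. So if $c_0=0$, then $\mathbf n$ is orthogonal to $\mathbf S_X,\mathbf S_Y,\mathbf 1$ and the Press-Dyson vector of $\mathbf a^*$. These span $\mathbb R^4$ because $\mathbf a^*$ is not a ZDS. Hence $c_0\ne0$.

Changing $y$ multiplies $\rho_+$ by a factor and leaves $\rho_-$ alone. By (2.3), $\partial\Phi/\partial y\neq0$. Given numbers $r_i$, take $x_i=\eta i/c_0$, and choose $y_i$ so that the part of $d\Phi$ which involves $(x_i,y_i)$ equals $\eta r_i$. The limit matrix of the vectors $\mathbf a(x_i,y_i)$ is then
$$(\text{a function of } j)+\eta E_{ij}+O(\eta^2),\qquad E_{ij}=r_i+\max(i-j,0).$$
Terms depending only on $j$ do not affect (1.3). After rescaling time, the game is therefore as close to $E$ as we wish.

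Choose the $r_i$ so that $E\pi^*=0$. When $\sum w_i=0$,
$$w\cdot Ew=\tfrac12\sum_{i,j}|i-j|\,w_iw_j=-\sum_{l<N}(w_1+\dots+w_l)^2 .$$
So every matrix $E'$ near $E$ is negative definite on this hyperplane, and has an interior equilibrium $\hat\pi$ near $\pi^*$. Along interior solutions,
$$\frac d{dt}\sum_i\hat\pi_i\ln\pi_i=-(\pi-\hat\pi)\cdot E'(\pi-\hat\pi)>0\qquad(\pi\ne\hat\pi).$$
The sum has its unique maximum at $\hat\pi$ and tends to $-\infty$ at the boundary. The theorem follows. $\Box$

**Remark:** Up to terms depending only on $i$, the matrix $E$ is $-\min(i,j)$. This is the waiting cost in the war of attrition of Bishop and Cannings [4]. Here the contest is between slower and faster plans.

## 3. Catalysts and Their Effective Matrices

From now on we subtract $Z$ from all the payoffs, so that
$$T>R>0>P>S$$
and the equalizer in Theorem 1.3 is $\zeta(0,0)$. For $P<z<R$ define the *catalyst*
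$$\mathbf e(z)=(R,\ e_2(z),\ e_3(z),\ -P),\qquad e_2(z)=\frac{T-z}{1-z/P},\quad e_3(z)=\frac{z-S}{1-z/R}.$$
Thus $\mathbf e(0)=\zeta(0,0)$. Let $H=e_2e_3$. In the original payoffs,
$$\frac{H'(0)}{H(0)}=\frac1{Z-S}-\frac1{T-Z}+\frac1{R-Z}-\frac1{Z-P}.$$
This vanishes for only finitely many $Z$, so after changing $Z$ slightly we may assume $H'(0)\neq0$. Fix an interval $I=[-\delta,\delta]\subset(P,R)$, as short as we like, on which $H'\ne0$. Put
$$E_2=\frac{e_2-S}{R-S},\qquad E_3=\frac{e_3+T}{T-P},\qquad D(y,z)=(y-P)E_3(z)+(R-y)E_2(z).$$

**Lemma 3.1.** *For every $\mathbf a$, $\Phi(\mathbf a,\mathbf e(y))=y$. Moreover $\Psi(\mathbf e(z),\mathbf e(y))=z+z\,\ell(y,z)$, where, for a constant $C>0$,*
$$\ell(y,z)=C\,(y-P)(R-y)\,\frac{H(z)-H(y)}{D(y,z)}. \tag{3.1}$$

**Proof:** The follower $\mathbf e(y)$ has $f_c=(y-S)/(R-S)$ and $f_d=(y-P)/(T-P)$. So the leader earns $y$ whether playing $c$ or $d$.

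For the leader $\mathbf a=\mathbf e(z)$ we get $\rho_+=(y-P)E_3-y$ and $\rho_-=(R-y)E_2+y$, whose sum is $D>0$. By the definition of $\mathbf e(z)$ and (1.1),
$$\Psi-z=(1-\tfrac zR)(a_1v_1-a_3v_3)+(1-\tfrac zP)(a_2v_2-a_4v_4)=z(\tfrac1P-\tfrac1R)(a_1v_1-a_3v_3).$$
Finally, (2.1) gives
$$D\,(a_1v_1-a_3v_3)=a_1a_4f_c(1-f_d)-a_2a_3f_d(1-f_c)=f_d(1-f_c)\big(H(y)-H(z)\big).\qquad\Box$$

On $I\times I$ we therefore have $\ell(y,z)=(z-y)\ell^*(y,z)$, with $\ell^*$ analytic and nowhere zero.

The designated plans will be close to ZDS's $\zeta(0,\lambda)$. Write $\Psi_\lambda(z)=\Psi(\mathbf e(z),\zeta(0,\lambda))$. By (1.2), the leader receives $\kappa\Psi_\lambda(z)$.

**Lemma 3.2.** *The function $\Psi_\lambda$ is rational and $\Psi_\lambda(0)=0$. Given a finite set $F\subset\mathbb R$, we can choose arbitrarily small $\lambda_1,\dots,\lambda_N>0$ so that each $\Psi_{\lambda_a}$ has a pole in $(R,\infty)\setminus F$ which is not a pole of any other $\Psi_{\lambda_b}$.*

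**Proof:** Substitution in (2.1) gives
$$\Psi_\lambda=-PR\,(T-S+\lambda)\,\frac{e_3-e_2+T+S}{D_\lambda},$$
$$D_\lambda=-P(R-S+\lambda)(e_3+T+\lambda)+R(T-P+\lambda)(e_2-S+\lambda).$$
The numerator is not identically zero, it vanishes at $z=0$, and its zeros do not depend on $\lambda$.

As $z\downarrow R$, $D_\lambda\to-\infty$. As $z\to\infty$, $(e_2,e_3)\to(P,-R)$ and $D_\lambda$ has a positive limit. So $D_\lambda$ has a zero in $(R,\infty)$.

For fixed $z\neq P,R$, $D_\lambda(z)$ is quadratic in $\lambda$ with leading coefficient $R-P$, and so vanishes for at most two values of $\lambda$. We can therefore choose the $\lambda_a$ one at a time, so that the zeros of $D_{\lambda_a}$ avoid $F$, the zeros of the numerator, and the zeros of the earlier $D_{\lambda_b}$. $\Box$

Fix such $\lambda_a$, for a set $F$ to be named in the proof of Theorem 3.6. Write $\Psi_a=\Psi_{\lambda_a}$, and let $\kappa_a>0$ be the slopes.

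A *word* is a sequence $z_1,\dots,z_n$ of nonzero points of $I$. List the catalysts $\mathbf e(z_1),\dots,\mathbf e(z_n)$ and then the vectors $\zeta(0,\lambda_a)$. By (2.2), Lemma 3.1 and (1.2), the limit matrix $B$ has blocks
$$(B_{11})_{ij}=\begin{cases}z_j & i\le j,\\ z_j+z_j\ell(z_i,z_j)& i>j,\end{cases}$$
$$(B_{12})_{ib}=\kappa_b\Psi_b(z_i),\qquad (B_{21})_{aj}=\Psi_a(z_j),\qquad B_{22}=0 .$$
Subtracting the first row of $B_{11}$ from the others and expanding along the last column gives
$$\det(-B_{11})=-\prod_{i=1}^n z_i\ \prod_{i=1}^{n-1}\ell(z_{i+1},z_i). \tag{3.2}$$
When this is nonzero, the *effective matrix* of the word is
$$M=-B_{21}B_{11}^{-1}B_{12}.$$
Call the word *stable* if, for some positive vector $d$, all eigenvalues of $\operatorname{diag}(d)B_{11}$ have negative real part. Our aim is to show that the effective matrices of stable words are dense.

**Lemma 3.3.** *Let $p_0,\dots,p_m,q\in I$ be negative, with $H(p_0)<\dots<H(p_m)<H(q)$. For any positive $s_i,t_i\in I$, the word*
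$$p_0,\ s_1,q,t_1,p_1,\ s_2,q,t_2,p_2,\ \dots,\ s_m,q,t_m,p_m \tag{3.3}$$
*is stable.*

**Proof:** The word $p_0$ is stable. Suppose we add one letter to a stable word and (3.2) remains positive. Give the new letter a very small weight in $d$. The old eigenvalues move only slightly, the new one is real, and the sign of the determinant makes it negative. So the new word is stable. This is the argument of [9].

Recall that $\ell(y,z)$ has the sign of $H(z)-H(y)$. Appending $p_i$ after $p_{i-1}$ multiplies (3.2) by $p_i\,\ell(p_i,p_{i-1})>0$. Inserting $u$ between consecutive letters $x,y$ multiplies it by
$$u\,\ell(u,x)\,\ell(y,u)/\ell(y,x).$$
Since $H$ is monotone, this factor is positive in two cases:

- $u>0$, while $x,y<0$ and $H(x)<H(y)$;
- $u,x<0$ and $H(x)<H(u)$, while $y>0$.

Start from $p_0,\dots,p_m$. Insert each $t_i$, then $q$ between $p_{i-1}$ and $t_i$, and then $s_i$ between $p_{i-1}$ and $q$. $\Box$

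Let $\mathcal M$ be the closure of the set of effective matrices of stable words. For small $\eta>0$ let $\{p,q\}=\{-\eta,-2\eta\}$, labeled so that $H(p)<H(q)$. By continuity, $\mathcal M$ contains the effective matrix of (3.3) with every $p_i$ equal to $p$. We now compute this matrix as a product of operators.

Let $\mathcal E$ be the Banach space $C^2(I)\times\mathbb R^N$. For $\psi\in\mathcal E$, write $\psi(y)$ for the value at $y$ of the first component, and $\operatorname{out}\psi$ for the second component. Let $\chi(z)=(\Psi_a(z)/z)_a$, which is analytic on $I$, and put
$$L_z=\big(\ell(\cdot,z),\ \chi(z)-\chi(p)\big)\in\mathcal E.$$

Fix a column $b$ and let $u_b=\kappa_b\Psi_b$. That column of $M$ is $\sum_jx_j\chi(z_j)$, where
$$u_b(z_i)+\sum_{j=1}^nx_j+\sum_{j<i}x_j\,\ell(z_i,z_j)=0\qquad(1\le i\le n).$$
Here $z_1=z_n=p$. The first equation says $\sum x_j=-u_b(p)$. Define
$$\psi_0=\big(u_b-u_b(p),\ -u_b(p)\chi(p)\big),\qquad \psi_j=\psi_{j-1}+x_jL_{z_j}.$$
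The remaining equations say $\psi_j(z_{j+1})=0$ for $1\le j<n$, and they determine $x_1,\dots,x_{n-1}$ in turn. The column is $\operatorname{out}\psi_{n-1}$.

Let $\Pi$ be the projection onto $\{\psi:\psi(p)=\psi(q)=0\}$ along the span of $L_p,L_q$. If $\psi(p)=0$, then $\psi-\Pi\psi$ is a multiple of $L_p$. The same holds with $q$ in place of $p$.

Consider consecutive letters $p,s,q$, and start with $\psi(p)=0$. The first step produces $\Pi\psi-(\Pi\psi)(s)L_p/\ell(s,p)$. The second adds the multiple of $L_s$ which restores a zero at $q$. The net effect on $\Pi\psi$ is that of the operator
$$T_s\psi=\psi+c_s\,(\Pi\psi)(s)\,\Pi L_s,\qquad c_s=\frac{\ell(q,p)}{\ell(s,p)\,\ell(q,s)}.$$
The letters $q,t,p$ act by $T_t'$, defined in the same way with $p$ and $q$ exchanged. Since $\operatorname{out}L_p=0$, column $b$ of $M$ is
$$\operatorname{out}\big(T'_{t_m}T_{s_m}\cdots T'_{t_1}T_{s_1}\Pi\psi_0\big). \tag{3.4}$$

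Now let $\eta\to0$. Then $L_z$ tends to $L_z^0=(\ell(\cdot,z),\chi(z)-\chi(0))$. Let $\dot L^0$ be the derivative of $L^0_z$ in $z$ at $0$. The projection $\Pi$ tends in operator norm to the projection $\Pi^0$ onto $\{\psi:\psi(0)=\psi'(0)=0\}$ along the span of $L_0^0,\dot L^0$. Indeed, the evaluation at $p$ and the divided difference at $p,q$ converge in norm on $C^2(I)$. The vectors $L_p$ and $(L_q-L_p)/(q-p)$ also converge, and the limiting $2\times2$ pairing has determinant $\ell^*(0,0)^2\ne0$.

For $0<s\le\delta$ define
$$w_s=\Pi^0L^0_s,\qquad \varphi_s(\psi)=(\Pi^0\psi)(s),\qquad X_s\psi=\varphi_s(\psi)\,w_s .$$
Let $\Gamma$ be the norm closure, within the invertible operators, of the group generated by all $\exp(\tau X_s)$ with $\tau\in\mathbb R$. For an operator $g$, let $M(g)$ be the matrix whose column $b$ is $\operatorname{out}\big(g\,\Pi^0(u_b,0)\big)$.

**Proposition 3.4.** *$M(g)\in\mathcal M$ for every $g\in\Gamma$.*

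**Proof:** For fixed $s$ we have
$$\frac{c_s}{q-p}\ \longrightarrow\ \theta_s=\frac{\ell^*(0,0)}{s^2\,\ell^*(s,0)\,\ell^*(0,s)}\ne0,$$
and the corresponding limit for $T_s'$ is $-\theta_s$. So, in operator norm,
$$T_s=\mathrm{Id}+(q-p)\theta_sX_s+o(\eta),\qquad T_s'=\mathrm{Id}-(q-p)\theta_sX_s+o(\eta).$$

For the letter $\eta$ itself, the coefficient is $O(1/\eta)$. On the other hand, linear interpolation at $p,q$ shows that $\Pi L_\eta$ and the functional $\psi\mapsto(\Pi\psi)(\eta)$ both have norm $O(\eta^2)$. Hence $T_\eta$ and $T'_\eta$ are $\mathrm{Id}+O(\eta^3)$.

Repeat $(s_i,t_i)=(s,\eta)$, or else $(\eta,s)$, a number of times proportional to $1/\eta$. In the limit we obtain $\exp(\tau X_s)$ for any real $\tau$. Concatenation gives any finite product of such operators. Since $u_b(0)=0$, we have $\psi_0\to(u_b,0)$. Now use (3.4) and the fact that $\mathcal M$ is closed. $\Box$

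Let $K(s,s')=\varphi_s(w_{s'})$. This function depends only on $\ell$, and not on the $\lambda_a$.

**Lemma 3.5.** *There is an open interval $I'\subset(0,\delta)$ such that $K$ has no zero on $I'\times I'$.*

**Proof:** By continuity it suffices to find $s$ with $K(s,s)\ne0$. We have
$$\Pi L_s=L_s-\frac{\ell(q,s)}{\ell(q,p)}L_p-\frac{\ell(p,s)}{\ell(p,q)}L_q .$$
With (3.1), this gives
$$1+c_s(\Pi L_s)(s)=-\frac{\ell(q,p)\,\ell(p,s)\,\ell(s,q)}{\ell(p,q)\,\ell(s,p)\,\ell(q,s)}=\frac{D(p,q)\,D(s,p)\,D(q,s)}{D(q,p)\,D(p,s)\,D(s,q)}.$$
Take logarithms, divide by $q-p$, and let $\eta\to0$. We get $\theta_sK(s,s)=\omega(s)-\omega(0)$, where
$$\omega(s)=\frac{E_3(s)-E_2(s)}{RE_2(s)-PE_3(s)}-\frac{\partial_2D(s,0)}{D(s,0)}.$$
It remains to see that this rational function is not constant.

The first denominator has a positive limit at $\pm\infty$, and tends to $-\infty$ as $s\downarrow R$ and as $s\uparrow P$. So it has two distinct real zeros. If the numerator vanished at one of them, then $E_2$ and $E_3$ would both vanish there. But $E_2$ vanishes only at $P(T-S)/(P-S)<0$, and $E_3$ only at $R(T-S)/(T-R)>0$. So the first term has two poles. The second is a ratio of affine functions of $s$ and has at most one. $\Box$

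**Theorem 3.6.** *For suitable, arbitrarily small $\lambda_1,\dots,\lambda_N>0$, the effective matrices of stable words are dense among all real $N\times N$ matrices.*

**Proof:** *Step 1: independence.* Fix $s_0\in I'$. We can write $w_s=L^0_s-\alpha(s)L_0^0-\beta(s)\dot L^0$, where $\alpha,\beta$ are rational functions which depend only on $\ell$. Put
$$V_a(s)=(\operatorname{out}w_s)_a=\chi_a(s)-\chi_a(0)-\beta(s)\chi_a'(0),\qquad U_b(s)=\varphi_s(u_b,0).$$
The function $U_b$ differs from $\kappa_b\Psi_b$ by a linear combination of $\ell(\cdot,0)$ and $\partial_2\ell(\cdot,0)$.

In Lemma 3.2, let $F$ consist of the real poles of $\beta$, $\ell(\cdot,0)$, $\partial_2\ell(\cdot,0)$ and $K(s_0,\cdot)$. Comparing poles shows that $U_1,\dots,U_N$ are linearly independent, and that $V_1,\dots,V_N,K(s_0,\cdot)$ are linearly independent. Being rational, they remain so on $I'$.

Choose finitely many points $s_i\in I'$, including $s_0$, on which both families are still independent. Form the matrices
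$$V=(V_a(s_i))_{ai},\qquad U=(U_b(s_j))_{jb},\qquad K=(K(s_i,s_j))_{ij}.$$
Then $V$ and $U$ have rank $N$, and there is a vector $h$ with $Vh=0$ and $Kh\ne0$.

*Step 2: the Lie algebra.* Let $W_{ij}\psi=\varphi_{s_j}(\psi)\,w_{s_i}$. Then $W_{ij}W_{lm}=K_{jl}W_{im}$, so these operators span a finite dimensional algebra $\mathcal A$.

By the Lie product and commutator formulas, the operators $X$ with $\exp(\tau X)\in\Gamma$ for all $\tau$ form a Lie algebra. It contains each $W_{ii}=X_{s_i}$, and so it contains
$$[W_{ii},W_{jj}]=K_{ij}W_{ij}-K_{ji}W_{ji},$$
$$[W_{ii},[W_{ii},W_{jj}]]=K_{ii}(K_{ij}W_{ij}+K_{ji}W_{ji})-2K_{ij}K_{ji}W_{ii}.$$
No entry of $K$ is zero. Hence the Lie algebra contains all of $\mathcal A$.

*Step 3: the group.* Put $g_Y=\mathrm{Id}+\sum Y_{ij}W_{ij}$. When $\det(\mathrm{Id}+KY)\ne0$, this operator has inverse $g_{Y'}$ with $Y'=-Y(\mathrm{Id}+KY)^{-1}$.

The set of $Y$ with $\det(\mathrm{Id}+KY)>0$ is path connected. Indeed, bringing $K$ to its rank normal form identifies this set with the product of $GL^+(\operatorname{rank}K)$ and a vector space. Subdividing a path from $0$ to $Y$ expresses $g_Y$ as a product of elements of $\mathrm{Id}+\mathcal A$ close to $\mathrm{Id}$. Each of these is the exponential of an element of $\mathcal A$. So $g_Y\in\Gamma$, and Proposition 3.4 gives
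$$M(\mathrm{Id})+VYU=M(g_Y)\in\mathcal M\qquad\text{whenever }\det(\mathrm{Id}+KY)>0 .$$

Finally, suppose only that $\det(\mathrm{Id}+KY)\ne0$. Replacing $Y$ by $Y+hy^{\mathsf T}$ leaves $VYU$ unchanged. It multiplies the determinant by $1+y^{\mathsf T}(\mathrm{Id}+KY)^{-1}Kh$, which can have either sign as the vector $y$ varies. So $M(\mathrm{Id})+VYU\in\mathcal M$ for a dense set of $Y$. The map $Y\mapsto VYU$ is onto and $\mathcal M$ is closed, which completes the proof. $\Box$

## 4. Dynamics Among Nearly Zero Determinant Strategies

We use the following form of Fenichel's persistence theorem [7], [8].

**Theorem 4.1 (Fenichel).** *Consider a smooth system $\dot u=f(u,x)$, $\dot x=0$. Suppose that $f$ vanishes on a smooth graph $u=h_0(x)$ over a neighborhood of a closed ball, and that all eigenvalues of $\partial_uf$ on the graph have negative real part. Fix $k\ge1$. There is a neighborhood of the graph over the ball with the following property. Every vector field sufficiently $C^{k+1}$ close to the given one has a locally invariant $C^k$ graph $u=h(x)$, with $h$ as $C^k$ close to $h_0$ as we wish. This graph contains every solution which stays in the neighborhood for all time.*

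Write $\circ$ for the entrywise product. We first show that the effective matrix governs a Lotka-Volterra system.

**Lemma 4.2.** *Given $G,k,\epsilon$, there are $\sigma>0$ and a neighborhood $\mathcal O$ of $\sigma G-\mathbf 1\mathbf 1^{\mathsf T}$ with the following property. Let $B$ come from a stable word whose effective matrix lies in $\mathcal O$. Then there is a vector $r$ such that, for all $(r',B')$ near $(r,B)$, the system*
$$\dot n=n\circ(r'+B'n) \tag{4.1}$$
*has an attractor $W$ in the nonnegative orthant, on which the catalysts are positive. This attractor is a $C^k$ graph over the relative frequencies $\xi\in\Delta_N$ of the last $N$ coordinates, with $C^k$ norm bounded uniformly in $(r',B')$. The vector field induced on $\Delta_N$, divided by $\sigma$, is $\epsilon$-close in $C^k$ to the replicator field of $G$.*

**Proof:** *Step 1.* For $x\in\mathbb R^N$ write $m=\sum x_a$ and $\xi=x/m$. Let $Q=\{x\ge0:\frac12\le m\le2\}$. On a ball containing $Q$ in its interior, consider
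$$\dot x_a=x_a\big(1-m+\sigma(Gx)_a+\varepsilon_a(x)\big), \tag{4.2}$$
where $\varepsilon$ is a $C^{k+1}$ error term. Equivalently,
$$\dot m=m\big(1-m+\sigma m\,\xi\cdot G\xi+\xi\cdot\varepsilon\big),$$
$$\dot\xi_a=\sigma m\,\xi_a\big((G\xi)_a-\xi\cdot G\xi\big)+\xi_a(\varepsilon_a-\xi\cdot\varepsilon).$$
Take $\sigma$ small, and require $\|\varepsilon\|_{C^{k+1}}/\sigma$ to be small.

Apply Theorem 4.1 to $\dot m=m(1-m)$, $\dot\xi=0$, over a ball containing $\Delta_N$ in its interior. It gives a locally invariant graph $m=h(\xi)$ with $h$ close to $1$ in $C^k$. The part $W_0$ over $\Delta_N$ is invariant, because the hyperplanes $x_a=0$ are. On it, $\dot\xi/\sigma$ is as close as we wish to the replicator field.

By the equation for $\dot m$, a solution which stays in $Q$ for all time has $m=1+O(\sigma)$ throughout. So $W_0$ is the largest invariant subset of $Q$.

*Step 2.* Choose $d$ as in the definition of a stable word. For small $\nu>0$ put
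$$r=\big(-B_{11}d/\nu,\ \ \mathbf 1-B_{21}d/\nu\big),\qquad n=(d/\nu+u,\ x).$$
When $(r',B')=(r,B)$, the system (4.1) becomes
$$\nu\dot u=(d+\nu u)\circ(B_{11}u+B_{12}x),\qquad \dot x=x\circ(\mathbf 1+B_{21}u). \tag{4.3}$$
In the time $t/\nu$ this is a small perturbation of
$$\dot u=\operatorname{diag}(d)(B_{11}u+B_{12}x),\qquad \dot x=0.$$
Fix $\nu$ small, and then take $(r',B')$ close to $(r,B)$. Theorem 4.1, with $k+1$ in place of $k$, gives a locally invariant graph which is $C^{k+1}$ close to $h_0(x)=-B_{11}^{-1}B_{12}x$.

On this graph the system has the form $\dot x=x\circ(\mathbf 1+Mx+\text{small terms})$. When $\mathcal O$ is small, this is (4.2) with an error term as small as Step 1 requires. Let $W$ be the lift of $W_0$ to the graph.

To see that $W$ is an attractor, take a quadratic Lyapunov norm for $\operatorname{diag}(d)B_{11}$, and consider
$$\{(u,x):\ x\in Q,\ \|u-h_0(x)\|\le\rho\},$$
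with $\rho$ small and chosen before $\nu$. By (4.3), the flow points strictly inward where $\|u-h_0(x)\|=\rho$, and also where $m=\frac12$ or $m=2$. The faces $x_a=0$ are invariant. So this set is a compact trapping neighborhood of $W$ in the orthant. Its largest invariant subset lies in the graph, and so equals $W$ by Step 1. Finally, $d/\nu+u>0$ on it. $\Box$

**Proof of Theorem 1.3:** Take $I$ and the $\lambda_a$ so small that all $\mathbf e(z)$, $z\in I$, and all $\zeta(0,\lambda_a)$ have shapes close to that of $\zeta(0,0)$. By Theorem 3.6, some stable word has its effective matrix in the neighborhood $\mathcal O$ given by Lemma 4.2 for $\epsilon/2$. Let $B$ and $r$ be as in that lemma. After a slight change, we may assume that the entries of $r$ are distinct and nonzero. It remains to produce the growth rates $r$ within the Prisoner's Dilemma.

The resident, indexed by $0$, has the shape of $\zeta(0,\Lambda)$ and is faster than all the other plans. By (1.2), $A_{00}=0$. As $\Lambda\to\infty$ its shape tends to that of Tit-for-Tat, and $(f_c,f_d)\to(1,0)$. By (2.1), when a leader $\mathbf a$ meets the resident, both payoffs tend to
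$$\tau(\mathbf a)=\frac{a_4R+a_1P}{a_1+a_4}.$$
Observe that $\tau(\mathbf e(z))=0$ and $\tau(\zeta(Z',\lambda))=Z'$.

Let $\mu>0$ be small. Replace the designated vector $\zeta(0,\lambda_a)$ by $\zeta(\mu r_a,\lambda_a)$. Change the fourth entry of the $i$th catalyst from $-P$ to $R(\mu r_i-P)/(R-\mu r_i)$. Every nonresident $i$ now has $\tau=\mu r_i$, and its vector has moved by $O(\mu)$.

For each $\mu$, take $\Lambda$ large and then separate the speeds as in (2.2). We can arrange that, as $\mu\to0$,
$$r_i'=\frac{A_{i0}-A_{00}}{\mu}\to r_i,\qquad B'_{ij}=A_{ij}-A_{0j}\to B_{ij}.$$

On the set $\pi_0>0$, use the coordinates $n_i=\pi_i/(\mu\pi_0)$. Then (1.3) becomes exactly
$$\frac{dn}{dt}=\mu\pi_0\ n\circ(r'+B'n),\qquad \pi_0=\frac1{1+\mu\sum_j n_j}.$$
This is (4.1) with a positive change of time, so Lemma 4.2 supplies the attractor $W$. The uniform bound in that lemma shows that $\pi_0\to1$ in $C^k$ on $W$ as $\mu\to0$. Hence, for small $\mu$, the list simulates $G$ within $\epsilon$, and (iii) holds.

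Statements (i) and (ii) hold by construction. For fixed $\mu$, the pair $(r',B')$ depends continuously on the plans, which proves persistence. $\Box$

**Proof of Theorem 1.5:** Suppose a list of $n$ strategies simulates $G$ within $\epsilon$ in $C^1$, with time constant $c$. Let $\pi^b$ be the point of $W$ over the vertex $b$ of $\Delta_N$. It is the only point of $W$ in an invariant face, so it is an equilibrium.

The equilibria with the same support as $\pi^b$ form a convex set. Those near $\pi^b$ lie in the attractor $W$ and so equal $\pi^b$. Hence $\pi^b$ is the only equilibrium with its support, and it is a semialgebraic function of $A$.

The matrix $A$ is in turn a semialgebraic function of the $5n$ parameters of the plans and initial plays. This is because long term averages are limits of discounted averages, which are rational functions of these parameters and the discount factor.

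Now differentiate the induced vector field at the vertex $b$, in the direction of the vertex $a$. We get
$$c^{-1}\big((A\pi^b)_a-(A\pi^b)_b\big)=G_{ab}-G_{bb}+O(\epsilon)\qquad(a\ne b).$$
As the list and $c$ vary, the vectors on the left lie in a semialgebraic subset of $\mathbb R^{N(N-1)}$ of dimension at most $5n+1$. Its closure has the same dimension [5, Section 2.8], and so is a null set when $5n+1<N(N-1)$.

There are finitely many such $n$. For almost every $G$, the vector $(G_{ab}-G_{bb})_{a\ne b}$ is therefore at a positive distance from all of these sets. $\Box$

**Question 4.3.**

- Do $O(N^2)$ memory-one plans suffice to simulate every $N\times N$ game with arbitrary accuracy?
- Can the designated plans make up most of the population on $W$?
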